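# On the Memory Gain of Joint Coding in Memory-Limited Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers several data objects stored on $N$ nodes with memories $M_1,\dots,M_N$, each node being accessed independently with the same probability. We ask how much memory can be saved by coding across the objects. Given any joint code, we construct separate MDS allocations that recover every object with at least the same probability. Firstly, twice the total memory suffices, and the factor 2 is optimal in the worst case. For a constant profile $M$ this gives memory $2M+F$ per node, where $F$ is the largest object size. Secondly, for an arbitrary profile, memory $4(1+\theta)M_i+(F/\theta)\ln N$ at node $i$ suffices, for any $\theta\in(0,1]$. Finally, memory $200M_i$ at node $i$ always suffices. The gain of joint coding is thus bounded by an absolute constant.

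## I. Introduction

Caching networks keep many files on devices that have little memory and are only sometimes reachable. The usual design encodes each file with its own MDS code and then divides the memory among the files. Leong, Dimakis and Ho [2] studied the resulting allocation problem for one object. Andriyanova and Olmos [1] added a memory profile and formulated the problem for several objects that share it.

Once objects share nodes, a node can also store combinations of different objects. One parity symbol then protects many objects at once, which is attractive when memory is scarce. We therefore ask: *how much more memory do allocations need in order to serve every object as reliably as a given joint code?*

For $K$ objects, a factor $K$ is trivially enough. A factor $K/2$ can be necessary if the allocation must work on the same sets of nodes as the code. We show that the dependence on $K$ disappears when, as in [1], only the recovery probabilities matter. Throughout, nodes are accessed independently with a common probability. The results are non-asymptotic and cover nonlinear codes.

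Our first contribution is the sharp factor 2 for the total memory, which also holds node by node for a constant profile, up to one extra object per node (Section III-A). The second is a factor arbitrarily close to 4 for any profile, up to $O(\log N)$ extra objects per node (Section III-B). The third is a constant factor for all profiles and object sizes, with no additive term (Section IV). The proofs are in the appendices.

## II. Multi-Object Allocations Revisited

### A. System Model and State of the Art

The objects $W_1,\dots,W_K$ are independent finite random variables of sizes $F_j=H(W_j)>0$. Let $F=\max_jF_j$. A *joint code* for the profile $\mathbf M=(M_1,\dots,M_N)$ stores on node $i$ a function $Y_i$ of the objects, with $H(Y_i)\le M_i$.

For $q\in[0,1]^N$, the symbols $\mathbb P_q,\mathbb E_q$ refer to a random set $S\subseteq[N]$ that contains each $i$ independently with probability $q_i$. The data collector sees a set drawn from $\mathbb P_p$, where all coordinates equal $p\in(0,1)$. Put
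$$g_j(S)=I(W_j;Y_S)/F_j,\qquad \epsilon_j=\mathbb P_p(g_j(S)<1).$$
Then $\epsilon_j$ is the probability that object $j$ is not recovered. The function $g_j$ is nondecreasing with values in $[0,1]$, and adding node $i$ raises it by at most $M_i/F_j$. Since $g_j(\emptyset)=0$, we have $\epsilon_j\ge(1-p)^N$. Objects with $\epsilon_j=1$ need no storage and are ignored, so $g_j([N])=1$.

An *allocation* is a family of vectors $x^j\in\mathbb R_+^N$. Node $i$ holds an amount $F_jx^j_i$ of MDS-coded data of object $j$, and its *load* is $\sum_jF_jx^j_i$. As in [1], [2], data is arbitrarily divisible, and object $j$ is recovered when $x^j(S):=\sum_{i\in S}x^j_i\ge1$. We impose no per-object budgets, since they have no meaning for a joint code.

The allocation *matches* the code if
$$\mathbb P_p(x^j(S)<1)\le\epsilon_j\quad\text{for every }j.\tag{1}$$
It is then at least as good for the popularity-weighted recovery probability considered in [1], whatever the popularities.

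**Example 1.** The choice $x^j=\mathbf M/F_j$ matches any code, with loads $K\mathbf M$. Now store all nonzero binary combinations of $K$ bits on $2^K-1$ nodes. Each bit has $2^{K-1}$ disjoint recovery sets. An allocation that keeps all these sets has total load at least $K2^{K-1}$, more than $K/2$ times that of the code.

Separate coding is known to be optimal when object $j$ must be recovered from *every* set of $k_j$ nodes. This was shown for equal memories by Albanese et al. [3], and for arbitrary memories by Yeung and Zhang [4]. It is not optimal for general families of recovery sets [5]. Dana and Hassibi [6] proved that time sharing is optimal for parallel erasure broadcast channels, where erasures are redrawn for each symbol and the error tends to zero.

With probabilistic access, [7] optimizes replication for several objects, while [8], [9] study how fountain codes raise the probability of decoding a given symbol. We know of no earlier constant bound on the memory gain for prescribed recovery probabilities.

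### B. Tools Applied to Joint Codes

For a price vector $c\in(0,\infty)^N$ and $\lambda>0$, let $q^\lambda_i=\min(1,c_i/\lambda)$. Let $\bar g_j(k)$ be the average of $g_j$ over the sets of size $k$. The next lemma is essentially the converse argument of [3] and [6].

**Lemma 1.** For all $k_j\in[N]$ and all $\lambda_j>0$,
$$\sum_jF_j\frac N{k_j}\,\bar g_j(k_j)\le\sum_iM_i,\qquad \sum_jF_j\lambda_j\,\mathbb E_{q^{\lambda_j}}g_j\le c\cdot\mathbf M .$$

The second lemma turns a Neyman–Pearson test into an allocation.

**Lemma 2.** Let $q\in(0,p]^N$ and $w_i=\ln\frac{p(1-q_i)}{q_i(1-p)}\ge0$.

(a) Let $\mathcal B$ be a nonempty family of sets with $w(S)\le w(S')$ whenever $S\in\mathcal B$ and $S'\notin\mathcal B$. Then every family $\mathcal F$ satisfies
$$\frac{\mathbb P_q(\mathcal F)}{\mathbb P_q(\mathcal B)}\le\max\Big\{1,\frac{\mathbb P_p(\mathcal F)}{\mathbb P_p(\mathcal B)}\Big\}.$$

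(b) Let $\tau>0$, $x_i=\min(1,w_i/\tau)$ and $m=q\cdot x$. Then $x(S)<1$ if and only if $w(S)<\tau$. Moreover, $\mathbb P_q(w(S)\le\tau)\le(2+m)e^{-m}$.

Both lemmas are proved in Appendix A.

**Remark 1.** Let $V_j\subset\mathbb R^N$ be compact, and suppose that $\sum_jF_j\min_{v\in V_j}c\cdot v\le C\,c\cdot\mathbf M$ for all $c>0$. By continuity this holds for all $c\ge0$. Hence $\sum_jF_j\operatorname{conv}V_j$ cannot be strictly separated from $\{y:y\le C\mathbf M\}$, and the two sets meet. So there are finitely supported random vectors $v^j\in V_j$ with $\sum_jF_j\mathbb Ev^j\le C\mathbf M$.

## III. Several Data Objects in Memory-Limited Storage

### A. Constant Memory Profile

Let $B$ be binomial with parameters $N$ and $p$. By [2], a single object with budget $T$ fails with probability at least $\mathbb E(1-TB/N)_+$. We show that doubling the budget always reaches this bound.

**Lemma 3.** For every $T\in[1,N]$ there is $x\in[0,1]^N$ with $\sum_ix_i\le2T$ and
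$$\mathbb P_p(x(S)<1)\le\mathbb E(1-TB/N)_+ .$$

**Theorem 1.** Every joint code is matched by an allocation of total load at most $2\sum_iM_i$ in which any two loads differ by at most $F$. In particular, if all $M_i$ equal $M$, every load is at most $2M+F$.

The proofs are given in Appendix B. The factor 2 cannot be lowered in either statement.

**Example 2.** Let $p=1/2$, $N\ge2$, and let $M$ be an integer. Store $M$ groups of $N-1$ unit objects, each group with a single parity-check code on the $N$ nodes. Every node uses memory $M$, and every object is recovered with probability $1/2+2^{-N}$.

If $\sum_ix^j_i<2$, object $j$ cannot be recovered both from a set and from its complement, so its recovery probability is at most $1/2$. A matching allocation therefore has average load at least $2M(1-1/N)$. Both $N$ and $M$ can be arbitrarily large.

### B. Arbitrary Memory Profile

Loads can no longer be balanced by permuting the nodes. We give the nodes prices instead.

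**Lemma 4.** For every $c>0$ and every $j$, some $x^j\in[0,1]^N$ satisfies (1) and
$$c\cdot x^j\le4\sup_{\lambda>0}\lambda\,\mathbb E_{q^\lambda}g_j .$$

**Theorem 2.** For every profile and every $\theta\in(0,1]$, every joint code is matched by an allocation whose load on each node $i$ is at most $4(1+\theta)M_i+(F/\theta)\ln N$.

The proofs are given in Appendix C.

## IV. Extension: When Objects May Be Larger Than Nodes

The additive terms above dominate when a node holds only part of an object. In that regime, which is central in [1], replication is no longer available. The gain is nevertheless bounded.

**Theorem 3.** For all $N$, $K$, $p$, all object sizes and every profile $\mathbf M$, every joint code is matched by an allocation whose load on each node $i$ is at most $200M_i$.

The proof uses two kinds of relaxed allocations. One spreads the object, and the other packs it on few nodes.

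**Notation 1.** Fix an object $j$, write $g=g_j$ and $\epsilon=\epsilon_j$, and put $a_i=M_i/F_j$. Node $i$ is *large* if $a_i>1/20$ and *small* otherwise. Let $L$ be the set of large nodes. With $\Lambda(s)=\ln(1-p+pe^s)$, define for $z\in[0,1]^N$
$$\pi(z)=\min\Big\{\frac12,\ \inf_{\theta\ge0}\exp\Big(\sum_{i\notin L}z_i\Lambda(\theta a_i)-\frac\theta2\Big)\Big\}.$$
Each set $\{z:\pi(z)\ge t\}$ is closed and convex.

- A *spread plan* is a vector $x\in[0,1]^N$ with $\mathbb E_p(1-x(S))_+\le\epsilon/3$. Its *demand* is $v=\frac92x$.
- A *packed plan* is a vector $z\in[0,1]^N$ such that $d=z(L)$ is an integer and $(1-p)^d(1-\pi(z))\le\epsilon$. Its *demand* is given by $v_i=z_i\min(1,20a_i)$.

**Lemma 5.** Let $q\in(0,1]^N$ satisfy $\mathbb E_qg\le0.18$. Then some plan has a demand $v$ with $q\cdot v\le13.8$, and $v_i=0$ whenever $q_i=1$.

**Lemma 6.** Suppose that each object in a set $J$ has a packed plan with demand $v^j$. Then there are vectors $x^j$, $j\in J$, that satisfy (1) and
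$$\sum_{j\in J}F_jx^j\le\sum_{j\in J}F_jv^j+20\mathbf M .$$

Lemma 5 is proved in Appendix D. Lemma 6 and Theorem 3 are proved in Appendix E.

## V. Conclusion

Under independent access with a common probability, coding across objects saves at most a constant factor of memory. Three points deserve emphasis:

- The comparison is object by object, with no loss in recovery probability, however close that probability is to 0 or 1.
- The worst-case factor is exactly 2 for the total memory. For node-by-node constraints it lies between 2 and 200, and we have not determined it.
- The case of unequal access probabilities is left open.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* For the second inequality, let $S_j$ have law $\mathbb P_{q^{\lambda_j}}$. For the first, let $S_j$ be a uniform set of size $k_j$, and take $\lambda_j=N/k_j$ and $c_i=1$. Number the objects so that $\lambda_1\ge\dots\ge\lambda_K$.

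In both cases $S_j$ can be drawn as a random subset of $S_{j+1}$ that keeps each element with probability at least $\lambda_{j+1}/\lambda_j$. Let $h_j(S)=H(Y_S\mid W_1,\dots,W_j)$. Shearer's inequality [10] gives
$$\lambda_j\mathbb Eh_j(S_j)\ge\lambda_{j+1}\mathbb Eh_j(S_{j+1}).$$
Independence of the objects gives $F_jg_j\le h_{j-1}-h_j$. Summing,
$$\sum_jF_j\lambda_j\mathbb Eg_j(S_j)\le\lambda_1\mathbb Eh_0(S_1)\le\sum_i\lambda_1\mathbb P(i\in S_1)M_i\le c\cdot\mathbf M.\qquad\blacksquare$$

*Lemma 2.* (a) The ratio $\mathbb P_q(S)/\mathbb P_p(S)$ is proportional to $e^{-w(S)}$. Let $\gamma$ be its minimum on $\mathcal B$. Then
$$\mathbb P_q(\mathcal F)-\mathbb P_q(\mathcal B)\le\gamma\,\big(\mathbb P_p(\mathcal F)-\mathbb P_p(\mathcal B)\big).$$
The claim follows because $0<\gamma\le\mathbb P_q(\mathcal B)/\mathbb P_p(\mathcal B)$.

(b) The equivalence is immediate, and $w(S)\le\tau$ implies $(2-x(S))_+\ge1$. In the convex order, $x_i\mathbf 1_{i\in S}$ is dominated by a Bernoulli variable of mean $q_ix_i$, and hence by a Poisson variable of that mean. So, for $Z$ Poisson with mean $m$,
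$$\mathbb E_q(2-x(S))_+\le\mathbb E(2-Z)_+=(2+m)e^{-m}.\qquad\blacksquare$$

## Appendix B: Proofs of Lemma 3 and Theorem 1

*Lemma 3.* Put $\kappa=N/T$. If $\kappa\le2$, replicate the object on all nodes, so that it fails only when $B=0$. Assume now that $\kappa>2$.

**Case 1: $pT\le3/4$.** Replicate on $n=\lfloor2T\rfloor\ge2$ nodes. By Jensen's inequality, it suffices to show $(1-p)^n\le1-pT$. By convexity in $p$, it is enough to check this at $p=3/(4T)$. There
$$(1-p)^n\le\Big(\frac{2n-1}{2n+2}\Big)^n\le\frac14 .$$
The last step is direct for $n=2,3$. For $n\ge4$ it follows from $n\ln\frac{2n+2}{2n-1}\ge\frac{6n}{4n+1}>\ln4$.

**Case 2: $pT>3/4$.** Write $\kappa=2k+u$, with $k\ge1$ an integer and $0<u\le2$. Then $N\ge2k+1$. Put $1/(k+1)$ on every node, and double this amount on $m=\lfloor(2-u)T\rfloor$ nodes. The total is $(N+m)/(k+1)\le2T$.

Let $b_i=\mathbb P(B=i)$, and let $s$ be the probability that a uniform $k$-set contains a doubled node. The failure probability is at most $\sum_{i\le k}b_i-sb_k$. It therefore suffices to prove
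$$\sum_{i=1}^kib_i\le\kappa sb_k+\sum_{i=k+1}^{2k}(\kappa-i)b_i.\tag{2}$$

Since $Np>3\kappa/4>k$,
$$\sigma:=\frac{b_{k+1}}{b_k}=\frac{(N-k)p}{(k+1)(1-p)}\ge\frac{Np}{k+1}>\frac{3\kappa}{4(k+1)} .$$
The ratios $R_t=b_{k+1+t}/b_{k-t}$ satisfy $R_0=\sigma$. For $1\le t\le k$, since $N-k\ge k+1$,
$$\frac{R_t}{R_{t-1}}=\frac{p^2}{(1-p)^2}\cdot\frac{(N-k)^2-t^2}{(k+1)^2-t^2}\ge\sigma^2 .$$
Hence
$$\sigma\ge1\ \Longrightarrow\ b_i\le b_{2k+1-i}\quad(0\le i\le k).\tag{3}$$
If $u\ge1$, then $\sigma\ge1$, and pairing $i$ with $2k+1-i$ proves (2).

Let $u<1$, so that $m\ge1$. The second-moment inequality for the number of doubled nodes in a uniform $k$-set gives $s\ge mk/(N+(m-1)k)$. Using $T<(m+1)/(2-u)$ and $k/\kappa\le1/(2-u)$, we get
$$\kappa s\ge\frac{mk}{T+(m-1)k/\kappa}\ge k\Big(1-\frac u2\Big).\tag{4}$$
For $k=1$, inequality (2) reads $1\le\kappa s+u\sigma$. This follows from (4) and $\sigma>3/4$.

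For $k\ge2$ we have $\sigma\ge\sigma_0:=3k/(2k+2)\ge1$. By (3) and unimodality, $b_i\le b_{2k-i}$ for $i\le k$. So each term $i\le k-2$ on the left of (2) is covered by the term $2k-i$ on the right. It remains to show
$$(k-1)b_{k-1}+kb_k\le\kappa sb_k+(k-1+u)b_{k+1}.$$
Log-concavity gives $b_{k-1}\le b_k/\sigma$. By (4), it is thus enough that $u\sigma+(k-1)(\sigma-1/\sigma)\ge uk/2$. As $u<1$, the left side is at least
$$u\Big(k\sigma_0-\frac{k-1}{\sigma_0}\Big)=u\Big(\frac k2+\frac{(k-2)^2(2k+1)}{6k(k+1)}\Big).\qquad\blacksquare$$

*Theorem 1.* Let $T_j=\max_k\frac Nk\bar g_j(k)$, which lies in $[1,N]$. Lemma 1 gives $\sum_jF_jT_j\le\sum_iM_i$. At most a fraction $kT_j/N$ of the $k$-sets recover object $j$, so $\epsilon_j\ge\mathbb E(1-T_jB/N)_+$. Lemma 3 now gives a matching allocation of total load at most $2\sum_iM_i$.

Permuting the entries of $x^j$ preserves (1). Place the objects one at a time, giving larger entries to less loaded nodes. Each step adds amounts in $[0,F]$ in the order opposite to the current loads, so loads never differ by more than $F$. $\blacksquare$

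## Appendix C: Proofs of Lemma 4 and Theorem 2

*Lemma 4.* Drop the index $j$. Let $T$ be the supremum in the statement and $\mathcal F=\{S:g(S)<1\}$. By monotonicity,
$$q_i=\min(p,c_i/\lambda)\ \text{ for all }i\quad\Longrightarrow\quad\mathbb P_q(\mathcal F)\ge1-T/\lambda.\tag{5}$$
Number the nodes so that $c_1\le\dots\le c_N$. Let $r\in[N]$ be the least integer with $(1-p)^r\le\epsilon$.

**Case 1: $c_r<3pT/2$.** Take $\lambda=3T/2$ in (5), and define $w$ as in Lemma 2. Then $w_1,\dots,w_r>0$, so $\mathbb P_p(w(S)=0)\le\epsilon$. The least $\tau$ with $\mathbb P_p(w(S)\le\tau)>\epsilon$ is therefore positive, and the vector $x$ of Lemma 2(b) satisfies (1). By both parts of Lemma 2,
$$(2+m)e^{-m}\ge\mathbb P_q(w(S)\le\tau)\ge\mathbb P_q(\mathcal F)\ge1/3 .$$
This forces $m<8/3$. On the support of $x$ we have $c_i=\lambda q_i$, so $c\cdot x=\lambda m\le4T$.

**Case 2: $c_r\ge3pT/2$.** Replicate on nodes $1,\dots,r$, which satisfies (1). Take $\lambda=c_r/p$ in (5), so that $w_i=0$ for $i\ge r$. The family $\mathcal B=\{S:S\cap[r-1]=\emptyset\}$ has $\mathbb P_p(\mathcal B)>\epsilon$. Lemma 2(a) gives
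$$1-T/\lambda\le\mathbb P_q(\mathcal B)\le\exp\Big(-\sum_{i<r}c_i/\lambda\Big).$$
Since $T/\lambda\le2/3$ and $-\ln(1-y)/y$ is increasing, $\sum_{i<r}c_i\le\frac32T\ln3<2T$.

Finally, $g(\{r,\dots,N\})=1$, since otherwise $\epsilon\ge(1-p)^{r-1}$. Taking $\lambda=c_r$ in the definition of $T$ gives $c_r\le T$. Thus $c\cdot x\le3T$. $\blacksquare$

*Theorem 2.* The vectors in $[0,1]^N$ that satisfy (1) form a finite union of polytopes. By Lemmas 1 and 4 and Remark 1, there are random such vectors $x^j$ whose loads $\ell_i$ satisfy $\mathbb E\ell_i\le4M_i$. Draw them independently, as in standard randomized rounding.

Since $e^\theta-1\le\theta(1+\theta)$, we have $\mathbb Ee^{\theta\ell_i/F}\le e^{4\theta(1+\theta)M_i/F}$. Hence some outcome satisfies
$$\sum_i\exp\big(\theta[\ell_i-4(1+\theta)M_i]/F\big)\le N .$$
Each term is then at most $N$, which is the claim. $\blacksquare$

## Appendix D: Proof of Lemma 5

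Let $A=\{i:q_i<p\}$. For $t\in[0,1]$, define $q(t)$ by replacing $q_i$ with $q_i+t(p-q_i)$ on the small nodes of $A$. Put $\Sigma(t)=\sum_{i\in A}q_i(t)$.

If $\Sigma(1)>\ln4$, take the least $t$ with $\Sigma(t)\ge\ln4$, and note that $t<1$. Otherwise take $t=1$. Set $q'=q(t)$. In either case only small nodes have been raised, by at most $\ln4$ in total. Since $\partial\,\mathbb E_qg/\partial q_i\le a_i$,
$$\mathbb E_{q'}g\le0.18+(\ln4)/20<1/4.\tag{6}$$

**Case 1: $\Sigma(1)>\ln4$.** Apply Lemma 2 to $\tilde q=\min(q',p)$. The weights $w_i$ are positive exactly on $A$, so $\mathbb P_{\tilde q}(w(S)=0)\le e^{-\Sigma(t)}\le1/4$. The least $\tau$ with $\mathbb P_{\tilde q}(w(S)\le\tau)>1/4$ is thus positive.

We have $\mathbb P_{\tilde q}(w(S)<\tau)\le1/4$, while $\mathbb P_{\tilde q}(g<1)\ge3/4$ by (6). Lemma 2(a) yields $\mathbb P_p(w(S)<\tau)\le\epsilon/3$. The vector $x$ of Lemma 2(b) is therefore a spread plan supported on $A$. From $(2+m)e^{-m}>1/4>5e^{-3}$ we get $q\cdot x\le m<3$. So $q\cdot v<13.5$.

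**Case 2: $\Sigma(1)\le\ln4$.** Now $q'_i\ge p$ on all small nodes, and $q'=q$ on $L$. Define
$$\mathcal D=\{R\subseteq L:\ \mathbb E_{q'}\,g(R\cup(S\setminus L))\le1/2\}.$$
This family is closed under taking subsets. By (6) and Markov's inequality, $\mathbb P_q(S\cap L\in\mathcal D)\ge1/2$. In particular $\emptyset\in\mathcal D$.

Let $d\in\{0,\dots,|L|\}$ be the least integer with $(1-p)^d\le\mathbb P_p(S\cap L\in\mathcal D)$. Put
$$\pi_0=\max_{R\in\mathcal D}\mathbb P_p\big(g(R\cup(S\setminus L))=1\big).$$
Then $\pi_0\le1/2$, because $q'\ge p$ on the small nodes. Also $\epsilon\ge(1-p)^d(1-\pi_0)$. Any $z$ with $z(L)=d$ and $\pi(z)\ge\pi_0$ is thus a packed plan. We construct its two parts separately.

*a) Large nodes.* Number them so that $q_1\le q_2\le\cdots$. Put $z_i=1$ on the first $d$ of them and $z_i=0$ on the others. There is nothing to bound if $d=0$, so let $d\ge1$. By minimality of $d$,
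$$\mathbb P_p\big((S\cap L)\setminus[k]\in\mathcal D\big)<(1-p)^{d-1-k}\qquad(0\le k<d).\tag{7}$$
Taking $k=d-1$ shows that $L\setminus[d-1]\notin\mathcal D$. Since $\mathcal D$ has positive probability under $q$, it follows that $q_d<1$.

We now use unions of independent samples, as in [11]. For $i<d$ let $n_i=\lfloor\ln(1-q_i)/\ln(1-p)\rfloor$. For $1\le l\le\max_in_i$, let $k_l=\#\{i<d:n_i<l\}$, and let the $R_l$ be independent $p$-random subsets of $L\setminus[k_l]$. Their union contains each large node $i$ independently, with probability at most $q_i$. It lies in $\mathcal D$ only if every $R_l$ does. By (7),
$$\frac12\le\prod_l(1-p)^{d-1-k_l}=\prod_{i<d}(1-p)^{n_i}.$$

If $q_i\ge p$, then $n_i\ge1$, so the floor loses at most a factor 2 and $(1-p)^{n_i}\le\sqrt{1-q_i}\le e^{-q_i/2}$. The $q_i\ge p$ with $i<d$ therefore sum to at most $\ln4$. The $q_i<p$ sum to at most $\Sigma(1)\le\ln4$. Hence the large nodes contribute at most $2\ln4+1<3.8$ to $q\cdot v$.

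*b) Small nodes.* If $\pi_0=0$, put $z_i=0$ on these nodes. Otherwise let $R$ attain $\pi_0$, and set $f(S)=g(R\cup(S\setminus L))$. We claim that for $\theta\ge0$,
$$\ln\mathbb E_pe^{\theta f}\le\theta\,\mathbb E_{q'}f+\sum_{i\notin L}\big[\Lambda(\theta a_i)-\theta q'_ia_i\big]_+ .\tag{8}$$
This is a tensorization bound in the spirit of Marton's method [12], and we prove it by induction on the number of small nodes.

Let $\phi_0,\phi_1$ be the values of the left side conditioned on $i\notin S$ and on $i\in S$. Then $s=\phi_1-\phi_0$ lies in $[0,\theta a_i]$, and the left side equals
$$(1-q'_i)\phi_0+q'_i\phi_1+\big(\Lambda(s)-q'_is\big).$$
The last term is convex in $s$ and vanishes at $0$, so it is at most the $i$th summand in (8). Applying the induction hypothesis to $\phi_0$ and $\phi_1$ proves (8).

Since $\mathbb E_pe^{\theta f}\ge\pi_0e^\theta$ and $\mathbb E_{q'}f\le1/2$, we obtain
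$$\ln\pi_0\le\inf_{\theta\ge0}\ \max_y\Big\{\sum_{i\notin L}y_i\big[\Lambda(\theta a_i)-\theta q'_ia_i\big]-\frac\theta2\Big\}.$$
Here $0\le y_i\le1$. We may require $y_i=0$ when $q'_i=1$, because $\Lambda(s)\le s$ for $s\ge0$.

The expression is linear in $y$ and convex in $\theta$, and $y$ ranges over a compact convex set. By the minimax theorem, a single $y$ satisfies, for all $\theta\ge0$,
$$\ln\pi_0\le\sum_{i\notin L}y_i\Lambda(\theta a_i)-\theta\Big(\frac12+b\Big),\qquad b=\sum_{i\notin L}q'_ia_iy_i .$$
Put $z_i=y_i/(1+2b)$. Dividing by $1+2b$ and using $\ln\pi_0<0$ gives $\pi(z)\ge\pi_0$. The small nodes contribute at most $20b/(1+2b)<10$ to $q\cdot v$. $\blacksquare$

## Appendix E: Proofs of Lemma 6 and Theorem 3

*Lemma 6.* The rounding follows the idea of Shmoys and Tardos [13]. Arrange the plans in a matrix $(z^j_i)$, with nodes in order of decreasing $M_i$ and objects in order of decreasing $F_j$. The initial segments of rows form a laminar family, and so do those of columns. The union of two laminar families has a totally unimodular incidence matrix [14, Ch. 41]. Hence there is a 0–1 matrix $(Z^j_i)$ in which the sum over each such segment is the floor or the ceiling of the original sum.

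Put $x^j_i=Z^j_i\min(1,20M_i/F_j)$. On node $i$, the piece sizes $\min(F_j,20M_i)$ are nonincreasing in $j$. Summation by parts shows that rounding increases the load by at most $20M_i$.

It remains to check (1). Fix $j$, drop it from the notation, and write $\pi=\pi(z)$. The large nodes form an initial segment with integer sum $d$, so they receive exactly $d$ replicas. Let $U=x(S\setminus L)$. The failure probability is $(1-p)^d\,\mathbb P_p(U<1)$, so it suffices to prove $\mathbb P_p(U\ge1)\ge\pi$. We may assume $\pi>0$.

Summation by parts over the small nodes, with $\Lambda(20\theta a_i)\le\theta$, gives for all $\theta\ge0$
$$\ln\mathbb E_pe^{\theta U}\ge\sum_{i\notin L}z_i\Lambda(20\theta a_i)-\theta\ge\ln\pi+9\theta.\tag{9}$$

Suppose that $\mathbb P_p(U\ge1)<\pi$. We use the stopping argument of Hoffmann-Jørgensen [15]. Reveal the independent terms of $U$ in order, and close a block whenever its sum reaches 1. The terms lie in $[0,1]$, so $U\le2\Gamma+1$, where $\Gamma$ is the number of closed blocks. Given the past, a further block closes with probability at most $\pi$. Hence $\mathbb P(\Gamma\ge k)\le\pi^k$.

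Choose $e^{2\theta}=\pi^{-1/2}$. Then
$$\mathbb E_pe^{\theta U}\le e^\theta\sum_{k\ge0}(1-\pi)\pi^{k/2}=e^\theta(1+\sqrt\pi)<2e^\theta .$$
But (9) gives $\mathbb E_pe^{\theta U}\ge e^\theta/\pi\ge2e^\theta$, a contradiction. $\blacksquare$

*Theorem 3.* Fix $c>0$. As $\lambda$ grows, $\mathbb E_{q^\lambda}g_j$ moves continuously from 1 towards 0. Choose $\lambda_j$ where it equals $0.18$. Lemma 5 gives a demand with $c\cdot v^j\le13.8\lambda_j$, and Lemma 1 gives
$$\sum_jF_j\,c\cdot v^j\le\frac{13.8}{0.18}\,c\cdot\mathbf M\le77\,c\cdot\mathbf M .$$
The sets of demands are compact. By Remark 1, there are random plans with $\sum_jF_j\mathbb Ev^j\le77\mathbf M$. We make each of them deterministic.

Suppose first that the plan of object $j$ is spread with probability at least $1/7$. Its conditional mean $\bar x$ on that event is a spread plan, by convexity. Markov's inequality gives $\mathbb P_p(\bar x(S)<2/3)\le\epsilon_j$. Thus $x^j=\frac32\bar x$ satisfies (1), and $x^j\le\frac73\mathbb Ev^j$.

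Otherwise, let the integer $d^*$ be a median of $d=z(L)$, conditioned on the plan being packed. The events "packed and $d\ge d^*$" and "packed and $d\le d^*$" each have probability at least $3/7$. Define $\bar z$ as follows:

- On the large nodes, take the conditional mean of $z$ on the first event, and scale it down to have sum $d^*$.
- On the small nodes, take the conditional mean of $z$ on the second event.

On the second event, $\pi(z)\ge1-\epsilon_j(1-p)^{-d^*}$. This condition is convex and involves only the small nodes, so $\bar z$ satisfies it too. Hence $\bar z$ is a packed plan, with demand at most $\frac73\mathbb Ev^j$.

Apply Lemma 6 to these packed plans. The resulting allocation matches the code, and its loads are at most $\big(\frac73\cdot77+20\big)\mathbf M\le200\,\mathbf M$. $\blacksquare$

## References

[1] I. Andriyanova and P. M. Olmos, "On distributed storage allocations for memory-limited systems," arXiv:1504.04137, 2015.

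[2] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[3] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[4] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[5] S. Mohajer, C. Tian, and S. N. Diggavi, "Asymmetric multilevel diversity coding and asymmetric Gaussian multiple descriptions," arXiv:0911.2346, 2009.

[6] A. F. Dana and B. Hassibi, "The capacity region of multiple input erasure broadcast channels," in *Proc. ISIT*, 2005.

[7] K. P. Roshandeh, M. Noori, M. Ardakani, and C. Tellambura, "Storage allocation for multi-class distributed data storage systems," arXiv:1701.06506, 2017.

[8] S. Sanghavi, "Intermediate performance of rateless codes," arXiv:cs/0612075, 2006.

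[9] C. Hofmeister, R. Bitar, and E. Yaakobi, "Random access expectation in DNA data storage: Asymptotic analysis through fountain codes," arXiv:2605.10919, 2026.

[10] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[11] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, vol. 7, 1987.

[12] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[13] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, 1974.
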